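\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sq}[1]{\langle #1 \rangle}
\DeclareMathOperator{\ind}{ind}

\title{Connectedness of Solutions to Integer Linear Systems\\
in Three Variables Is Decidable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution graph of an integer linear system $Ax \ge b$, $x \in \{0,1,\dots,d\}^n$, joins two feasible solutions when they differ in exactly one coordinate.
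We study this graph when the number of variables is fixed and $A$, $b$, $d$ are written in binary.
We first prove that, for at most three variables and any number of inequalities, one can count the connected components, and decide whether two given solutions lie in the same component, in polynomial time.
The algorithm applies a Euclidean-type reduction to the tunnels that pass through the solution set.
Next, we prove that this does not extend to every fixed number of variables unless $\mathrm{P}=\mathrm{PSPACE}$.
There is a constant $n_0$ such that deciding connectedness, of the whole graph or of two given solutions, is PSPACE-complete for two inequalities and $n_0$ variables.
\end{abstract}

\section{Introduction}
An integer linear system (ILS) is specified by an $m \times n$ matrix $A$, a vector $b$, and a positive integer $d$.
Its feasible solutions are the vectors $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$.
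Its solution graph has these vectors as vertices, and two of them are adjacent when they differ in exactly one coordinate.

Shigenobu and Kamiyama~\cite{SK24,SK25} asked which matrices give a connected solution graph for every $b$.
They showed that elimination orderings characterize these matrices when $n \le 2$ or $m \le 3$, and that this characterization fails for three columns and four rows.
When a matrix lacks this property, connectedness depends on $b$, and one would like to decide it.
For a fixed number of variables, feasibility can be decided in polynomial time (Lenstra~\cite{Len83}), and the solutions can be counted in polynomial time (Barvinok~\cite{Bar94}).
We ask whether the solution graph is equally tractable.
Since all numbers are written in binary, the graph can have exponentially many components and exponentially long shortest paths.

Our main result is a positive answer for three variables (Theorem~\ref{thm:three}).
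For any number of inequalities, we count the components in polynomial time.
We also solve the reconfiguration problem, which asks whether two given solutions lie in the same component.
In geometric terms, we solve these problems for the grid graph on the lattice points of an arbitrary rational polytope in $\R^3$.
Our second result shows that this is not a special case of a general theorem in fixed dimension, unless $\mathrm{P}=\mathrm{PSPACE}$.
For some constant number of variables, connectedness and reconfiguration are PSPACE-complete, even with two inequalities (Theorem~\ref{thm:hard}).

The idea of the algorithm is as follows.
In the plane, the number of components equals the Euler characteristic of the cubical complex spanned by the solutions, which can be found by counting lattice points.
In space we must also count the tunnels through this complex, and these can be exponentially large.
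We describe a tunnel as a set of unit cubes that violate two inequalities with opposite sign patterns.
If the two inequalities disagree about which coefficient is smallest in absolute value, then a set with more than one cube escapes to infinity.
If they agree, then a shear makes both inequalities smaller.
This gives a recursion in which each inequality is active in only one branch.

Kimura and Suzuki~\cite{KS21} classified the reconfiguration problem by the complexity index of Kimura and Makino~\cite{KM16}.
They gave a polynomial-time algorithm for a fixed number of variables when the index is at most $1$.
This covers two variables but not three: the system $\ell \le x_1+x_2+x_3 \le u$ already has index $3/2$.
The lattice points between two parallel planes, with no further constraints, have been studied in digital geometry.
Their connectedness is governed by the fully subtractive algorithm~\cite{DJT09,BJJP13}, and our shear is an accelerated step of that algorithm.
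What is new here is to apply it to the tunnels rather than to the solutions, which lets us treat any number of non-parallel inequalities.
The orbit-counting algorithm of Agol, Hass, and Thurston~\cite{AHT06} is a related Euclidean-type method for pairings of intervals.

Earlier hardness results for few inequalities have $d=1$ and an unbounded number of variables.
In that setting, reconfiguration is NP-hard for two inequalities (Ito and Demaine~\cite{ID14}) and PSPACE-complete for a constant number of inequalities (Cardinal et al.~\cite{CDEHW20}).
Theorem~\ref{thm:hard} bounds both $m$ and $n$, but it uses an exponentially large $d$.

Two routine statements are marked with $\star$ and proved in the appendix.

\section{Preliminaries}
We write $[n] := \{1,\dots,n\}$.
The unit vectors are $e_1,e_2,\dots$, the all-one vector is $\one$, and $\F$ is the field with two elements.

\begin{definition}[ILS and solution graph]
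An ILS is a triple $I=(A,b,d)$ with $A \in \Z^{m \times n}$, $b \in \Z^m$, and $d \in \Z_{>0}$, all written in binary.
Let $D := \{0,1,\dots,d\}$.
The solution graph $G(I)$ has the vertex set $R(I) := \{x \in D^n : Ax \ge b\}$, and its edges are the pairs at Hamming distance $1$.
\end{definition}

Every integer point between two adjacent solutions is a solution.
Hence the components of $G(I)$ do not change if we keep only the edges $\{x,x+e_j\}$.

\begin{definition}[Elimination~\cite{KM16,SK24}]
A column $j$ of $A$ is \emph{eliminable} if every row with $a_{ij}>0$ has no other nonzero entry, or every row with $a_{ij}<0$ has no other nonzero entry.
\end{definition}

\begin{definition}[Polyhedral function]
A \emph{polyhedral function} is a function $\Z^3 \to \F$ given as a sum of indicator functions of rational polyhedra.
Its \emph{length} is the total number of inequalities in this description.
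\end{definition}

In fixed dimension, one can decide in polynomial time whether a rational polyhedron contains an integer point~\cite{Len83}, and count the integer points of a rational polytope~\cite{Bar94}.
We use these results in the following form.

\begin{lemma}[$\star$]\label{lem:count}
Suppose that we are given a list of linear inequalities with integer coefficients in $p \le 4$ variables.
Let $Z \subseteq \Z^p$ be a set for which membership can be decided in polynomial time from the truth values of these inequalities.
Then $|Z|$, which may be infinite, can be computed in polynomial time.
\end{lemma}

\subsection{Our contribution}

\begin{theorem}\label{thm:three}
For an ILS $I$ with at most three columns and any number of rows, the following problems can be solved in deterministic polynomial time.
\begin{enumerate}[(i)]
\item Compute the number of components of $G(I)$. In particular, decide whether $G(I)$ is connected.
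\item Given $s,t \in R(I)$, decide whether they lie in the same component of $G(I)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[$\star$]\label{cor:elim}
The same holds for any number of columns, provided that repeated deletion of eliminable columns leaves at most three.
\end{corollary}

\begin{theorem}\label{thm:hard}
There is a constant $n_0$ such that the following problems are PSPACE-complete for ILSs with two rows and $n_0$ columns, where $A$, $b$, and $d$ are given in binary.
\begin{enumerate}[(i)]
\item Decide whether $G(I)$ is connected.
\item Given $s,t \in R(I)$, decide whether they lie in the same component of $G(I)$.
\end{enumerate}
\end{theorem}

We do not optimize the running time in Theorem~\ref{thm:three} or the constant $n_0$.

\section{Proof of Theorem \ref{thm:three}}
By adding zero columns, we assume that $n=3$.
We regard the bounds $0 \le x_j \le d$ as six of the rows, and we write row $i$ as $a_i \cdot x \ge b_i$.
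We first translate both problems into linear equations on unit cubes (Duality Lemma) and reduce these to four tunnel problems.
We then solve the tunnel problems by alternating two reductions (Splitting Lemma and Shearing Lemma).

\subsection{Duality Lemma}
Consider the decomposition of $\R^3$ into unit cubes with integer vertices.
Its cells are vertices, edges, squares, and cubes.
A \emph{$p$-chain} is a finitely supported function from the $p$-dimensional cells to $\F$.
We write $\partial$ for the boundary map and take homology over $\F$.
In $\R^3$, every $1$-cycle or $2$-cycle is a boundary, and a $3$-chain is determined by its boundary.

We identify the cube $q+[0,1]^3$ with $q \in \Z^3$.
The common square of two neighboring cubes $q,q'$ is denoted by $\sq{q,q'}$.
Thus $(\partial c)\sq{q,q'} = c(q)+c(q')$ for a $3$-chain $c$.
The least and the greatest vertices of $\sq{q,q+e_l}$ are $q+e_l$ and $q+\one$.

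A cell \emph{violates} row $i$ if one of its vertices does.
Let $X_i$ be the complex of cells that do not violate row $i$, and let $X := \bigcap_i X_i$.
Then $X$ is finite, and its components correspond to those of $G(I)$.
Let $\chi(X)$ be its Euler characteristic.

\begin{proposition}\label{prop:acyclic}
(i) Every $1$-cycle or $2$-cycle in $X_i$ is the boundary of a chain in $X_i$.
In particular, a $3$-chain lies in $X_i$ if its boundary does.
(ii) The number of components of $G(I)$ is $\chi(X)+\dim H_1(X)$.
\end{proposition}
\begin{proof}
After reflecting coordinates, we have $a_i \ge 0$.
Then $X_i = \{x \in \R^3 : a_i \cdot \lfloor x \rfloor \ge b_i\}$ is closed upward.
A bounded subset of $X_i$ can therefore be contracted inside $X_i$, along segments, to a point that dominates it.
This proves (i).

A $2$-cycle in $X$ bounds a unique $3$-chain, which lies in every $X_i$ by (i).
Hence $H_2(X)=0$.
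Since also $H_3(X)=0$, the Euler--Poincar\'e formula gives (ii).
\end{proof}

Let $s,t \in \Z^3$.
A \emph{box path} is the $1$-chain from $s$ to $t$ that changes the three coordinates one after another, each of them once.
A \emph{box surface} is a sum of some of the six faces of the axis-parallel box spanned by $s$ and $t$.
Here each face is regarded as a $2$-chain, which is zero if the face is degenerate.
Swapping two consecutive changes adds the boundary of a face to a box path.
Hence the sum of two box paths is the boundary of a box surface.

Now assume that $s,t \in R(I)$ or that $s=t$.
Fix a box path $z_0$.
For each row $i$, let $z_i$ be a box path that first changes the coordinates $l$ with $a_{il}(t_l-s_l) \ge 0$.
Along this path $a_i \cdot x$ first rises and then falls, so $z_i$ lies in $X_i$.
Let $y_i$ be a box surface with $\partial y_i = z_i+z_0$.
We choose $z_i$ and $y_i$ so that they depend only on the sign vector of $a_i$.
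If $s=t$, then all these chains are zero.

We consider the following equations for $3$-chains $c_1,\dots,c_m$.
\begin{equation}\label{eq:S}
(y_i+\partial c_i)(f) = (y_j+\partial c_j)(f)
\quad \text{whenever the square $f$ violates rows $i$ and $j$.}
\end{equation}
The \emph{profile} of a solution is the family of values $c_i(q)+c_j(q)$, taken over all $q,i,j$ such that the cube $q$ violates rows $i$ and $j$.

\begin{lemma}[Duality Lemma]\label{lem:duality}
(i) Two solutions $s,t \in R(I)$ lie in the same component if and only if \eqref{eq:S} is solvable.
(ii) If $s=t$, then the profiles of the solutions to \eqref{eq:S} form a vector space isomorphic to $H_1(X)$.
\end{lemma}
\begin{proof}
Let $c=(c_i)$ solve \eqref{eq:S}.
Define a $2$-chain $u$ to be $y_i+\partial c_i$ on the squares that violate row $i$, and zero on the squares of $X$.
This is well defined by \eqref{eq:S}.
Put $z(c) := z_0+\partial u$.
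If an edge violates row $i$, then so do the four squares containing it.
On such an edge, $z(c)$ therefore agrees with $z_0+\partial y_i = z_i$, which is zero there.
Thus $z(c)$ is a chain in $X$ with boundary $s+t$.

Conversely, let $z$ be a $1$-chain in $X$ with boundary $s+t$.
Take a $2$-chain $u^*$ with $\partial u^* = z+z_0$.
By Proposition~\ref{prop:acyclic}, there is a $2$-chain $u_i$ in $X_i$ with $\partial u_i = z+z_i$.
Then $u^*+u_i+y_i$ is a cycle, so it equals $\partial c_i$ for some $c_i$.
On the squares that violate row $i$ we have $y_i+\partial c_i = u^*$.
Hence $c$ solves \eqref{eq:S}, which proves (i).
For this $c$, the chain $u+u^*$ lies in $X$, and its boundary is $z(c)+z$.

Now let $s=t$.
We have just seen that the linear map $c \mapsto [z(c)] \in H_1(X)$ is surjective.
It remains to show that its kernel consists of the solutions with zero profile.

Suppose that $z(c)=\partial u'$ with $u'$ in $X$.
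Then $u+u' = \partial c^*$ for some $c^*$.
The chain $\partial(c_i+c^*)$ lies in $X_i$, and so $c_i+c^*$ lies in $X_i$ by Proposition~\ref{prop:acyclic}.
Thus $c_i=c^*$ on the cubes that violate row $i$, and the profile is zero.

Suppose that the profile is zero.
Then there is a $3$-chain $c^*$ that agrees with each $c_i$ on the cubes that violate row $i$.
The chain $u+\partial c^*$ lies in $X$, and its boundary is $z(c)$.
\end{proof}

\subsection{Tunnel problems}
Most of the profile can be found by summing the equations along rays.
Let $y$ be a box surface, and let $v,v' \in \{\pm e_1,\pm e_2,\pm e_3\}$ with $v' \ne -v$.
We define $y^{v,v'}(q)$ as the sum of $y$ over the squares between consecutive cubes of the infinite walk
\[
q,\quad q+v,\quad q+v+v',\quad q+2v+v',\quad q+2v+2v',\quad \dots
\]
Each coordinate is monotone along this walk, so it crosses the plane of a given face of the box at most once.
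Whether it does so is a linear condition on $q$, and the position of the crossing is an integer affine function of $q$.
Hence $y^{v,v'}$ is a polyhedral function of length $O(1)$.

The rest of the profile is described by problems of the following kind.

\begin{definition}[Tunnel problem]\label{def:tunnel}
A tunnel problem $\T$ consists of the following data.
\begin{enumerate}[(a)]
\item
Finitely many \emph{lower half-spaces} $\{q \in \Z^3 : \alpha \cdot q \le \beta\}$ and \emph{upper half-spaces} $\{q \in \Z^3 : \alpha \cdot q \ge \beta\}$, each with its own $\beta \in \Z$ and \emph{normal} $\alpha \in \Z_{>0}^3$.
We call these half-spaces \emph{active}.
Let $L$ and $U$ be the unions of the lower and the upper ones, respectively, and let $Y := L \cap U$.
\item
Finitely many \emph{walls}.
A wall is a subset $W$ of $\Z^3$ defined by one linear inequality, together with a polyhedral function $g_W$.
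\item
Points $s,t \in \Z^3$ such that either $s=t$, or $s,t \notin L$ and $s-\one,\,t-\one \notin U$.
\item
A box surface $y$ with $\partial y = z^+ + z^-$, where $z^+$ (resp.\ $z^-$) is a box path from $s$ to $t$ that makes its increasing (resp.\ decreasing) changes first.
\end{enumerate}
A \emph{link} is a pair $\{q,q+e_l\} \subseteq Y$.
A \emph{solution} of $\T$ is a finitely supported function $\lambda \colon Y \to \F$ such that
\begin{align}
\lambda(q)+\lambda(q') &= y\sq{q,q'} && \text{for every link $\{q,q'\}$,} \label{eq:link}\\
\lambda(q) &= g_W(q) && \text{for every wall $W$ and every $q \in W \cap Y$.} \label{eq:wall}
\end{align}
A \emph{tunnel} is a finite component of the graph of links on $Y$ that meets no wall.
Let $\tau(\T)$ be the number of tunnels, and let $\tau^*(\T)$ be the number of tunnels with at least two points.
\end{definition}

The set $L$ is closed downward and $U$ is closed upward.
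Hence
\begin{equation}\label{eq:islink}
\text{$\{q,q+e_l\}$ is a link} \iff q \in U \text{ and } q+e_l \in L .
\end{equation}

\begin{lemma}\label{lem:four}
In polynomial time, we can either report that \eqref{eq:S} is unsolvable, or construct four tunnel problems such that \eqref{eq:S} is solvable if and only if all four are.
If $s=t$, then the four problems are solvable, and they have $\dim H_1(X)$ tunnels in total.
\end{lemma}
\begin{proof}
Call rows $i$ and $j$ \emph{opposite} if $a_{il}a_{jl}<0$ for all $l \in [3]$.
Suppose that they are not opposite.
Then there is $v \in \{\pm e_1,\pm e_2,\pm e_3\}$ with $a_i \cdot v \le 0$ and $a_j \cdot v \le 0$.
We choose $v$ from the two sign vectors alone.
If a cube $q$ violates both rows, then so do $\sq{q,q+v}$ and $q+v$.
Since chains have finite support, summing \eqref{eq:S} along the ray in direction $v$ gives
\begin{equation}\label{eq:forced}
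c_i(q)+c_j(q) = g_{ij}(q), \qquad \text{where } g_{ij} := (y_i+y_j)^{v,v} .
\end{equation}
Note that $g_{ij}=0$ if the two rows have the same sign vector.

By Lemma~\ref{lem:count}, we can test the following necessary conditions.
\begin{enumerate}[(T1)]
\item At each cube $q$, the equations \eqref{eq:forced} for the non-opposite pairs violated by $q$ are consistent.
\item If a square $\sq{q,q'}$ violates a non-opposite pair $i,j$, then $g_{ij}(q)+g_{ij}(q') = (y_i+y_j)\sq{q,q'}$.
\item Each $g_{ij}$ is nonzero on only finitely many cubes that violate both $i$ and $j$.
\end{enumerate}
If one of them fails, we report that \eqref{eq:S} is unsolvable.
Otherwise, for each of the four pairs $\pm\sigma$ with $\sigma \in \{-1,1\}^3$, we define a tunnel problem $\T_\sigma$.
We describe it for $\sigma=\one$; the other cases are obtained by reflecting coordinates.

For a row with sign vector $\sigma$, the violating cubes form a lower half-space.
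For a row with sign vector $-\sigma$, they form an upper half-space.
These are the active half-spaces.
If one of the two kinds is missing, then $Y=\emptyset$, and we need no walls.
Otherwise let $i$ and $j$ be rows with sign vectors $\sigma$ and $-\sigma$, and put $y := y_i+y_j$.
A row $r$ whose sign vector is not $\pm\sigma$ is opposite to neither $i$ nor $j$.
The cubes that violate $r$ form a wall, and we give it the function $g_{ir}+g_{jr}$.
These data do not depend on the choice of $i$ and $j$.
Condition (c) of Definition~\ref{def:tunnel} holds because $s$ and $t$ are feasible or equal.

Let $c$ solve \eqref{eq:S}.
For $q \in Y$, put $\lambda_\sigma(q) := c_i(q)+c_j(q)$, where $i$ and $j$ are rows violated by $q$ with sign vectors $\sigma$ and $-\sigma$.
By \eqref{eq:forced}, this is well defined and satisfies \eqref{eq:wall}.
For a link $\{q,q+e_l\}$, the vertices $q+e_l$ and $q+\one$ of its square violate rows with sign vectors $\sigma$ and $-\sigma$, respectively.
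Hence \eqref{eq:link} follows from \eqref{eq:S}.
By \eqref{eq:forced}, the profile of $c$ and the four functions $\lambda_\sigma$ determine each other.

Conversely, let solutions $\lambda_\sigma$ be given.
We define $c$ cube by cube, putting $c_i(q):=0$ if $q$ does not violate row $i$.
If the sign vectors of the rows violated by $q$ are exactly $\sigma$ and $-\sigma$, we give these rows the values $0$ and $\lambda_\sigma(q)$, respectively.
Otherwise we use a solution of \eqref{eq:forced}, which exists by (T1), and we take the zero solution whenever possible.
In this case, if $q$ violates an opposite pair $i,j$ with sign vectors $\pm\sigma$, then it also violates a row $r$ with another sign vector.
Thus \eqref{eq:wall} gives $c_i(q)+c_j(q) = g_{ir}(q)+g_{jr}(q) = \lambda_\sigma(q)$.
The functions $c_i$ have finite support by (T3).
They satisfy \eqref{eq:S} for non-opposite pairs by (T2), and for opposite pairs by \eqref{eq:link}.

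If $s=t$, then $y$ and all wall functions are zero.
The solutions of $\T_\sigma$ then form a vector space with the indicator functions of the tunnels as a basis.
The last claim follows from Lemma~\ref{lem:duality}(ii).
\end{proof}

\subsection{Splitting Lemma}
For an active half-space $\Lambda$ with normal $\alpha$, let $\ind(\Lambda)$ be the set of indices at which $\alpha$ attains its minimum.
We say that $\Lambda$ has \emph{class} $k$ if $\ind(\Lambda)=\{k\}$.
In this subsection, we show that the three classes can be treated separately.

\begin{lemma}[Splitting Lemma]\label{lem:split}
Given a tunnel problem $\T$, in polynomial time we can either report that it is unsolvable, or construct tunnel problems $\T_1,\T_2,\T_3$ with the following properties.
\begin{enumerate}[(i)]
\item The problem $\T_k$ is obtained from $\T$ by replacing each active half-space not of class $k$ with a wall whose function has length $O(1)$.
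\item The problem $\T$ is solvable if and only if $\T_1$, $\T_2$, and $\T_3$ are solvable.
\item We have $\tau^*(\T) = \tau^*(\T_1)+\tau^*(\T_2)+\tau^*(\T_3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j \in \ind(\Lambda)$ and $l \in [3]$, we have
\begin{equation}\label{eq:slide}
\Lambda+e_j-e_l \subseteq \Lambda \ \text{ if $\Lambda$ is lower,} \qquad
\Lambda+e_l-e_j \subseteq \Lambda \ \text{ if $\Lambda$ is upper.}
\end{equation}
Let $L_j$ (resp.\ $U_j$) be the union of the lower (resp.\ upper) half-spaces $\Lambda$ with $j \in \ind(\Lambda)$.
Call a link $\{q,q+e_l\}$ \emph{mixed} if $q+e_l \in L_j$ and $q \in U_k$ for some $j \ne k$.
For $j \ne k$, define
\[
F_{jk} := \{q : q+e_j \in L_j,\ q \in U_k\}, \qquad
F'_{jk} := \{q : q \in L_j,\ q-e_k \in U_k\}.
\]
By \eqref{eq:slide}, the points of the sets $F_{jk}$ are exactly the lower ends of the mixed links, and the points of the sets $F'_{jk}$ are exactly their upper ends.
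Again by \eqref{eq:slide}, we have $F_{jk}+e_j \subseteq F'_{jk}$ and $F'_{jk}-e_k \subseteq F_{jk}$.
Thus each of these points starts an infinite zigzag path in $Y$.
Summing \eqref{eq:link} along this path, we see that every solution satisfies
\begin{equation}\label{eq:zigzag}
\lambda = y^{e_j,-e_k} \ \text{ on } F_{jk}, \qquad
\lambda = y^{-e_k,e_j} \ \text{ on } F'_{jk} .
\end{equation}

Let $F$ be the set of points of $Y$ that lie on a mixed link or in a wall.
At each point of $F$, equations \eqref{eq:wall} and \eqref{eq:zigzag} prescribe at least one value.
Using Lemma~\ref{lem:count}, we test three conditions: the prescribed values agree and so define a function $\lambda_0 \colon F \to \F$; this function has finite support; and it satisfies \eqref{eq:link} on all mixed links.
If a test fails, then $\T$ is unsolvable.
Suppose that all tests succeed.

We define $\T_k$ as follows.
For each active half-space $\Lambda$ not of class $k$, choose $j \in \ind(\Lambda) \setminus \{k\}$.
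If $\Lambda$ is lower, replace it with the wall $\Lambda-e_j$ and the function $y^{e_j,-e_k}$.
If $\Lambda$ is upper, replace it with the wall $\Lambda+e_j$ and the function $y^{-e_j,e_k}$.
Let $Y_k \subseteq Y$ be the set $Y$ of the problem $\T_k$.
A point of $Y_k$ in such a new wall belongs to $F_{jk}$ or $F'_{kj}$, respectively.
Hence every point of $Y_k$ in a wall of $\T_k$ belongs to $F$, and the wall function agrees with $\lambda_0$ there.

By \eqref{eq:islink}, a link that is not mixed lies in exactly one $Y_k$.
We need one more fact.

\begin{proposition}\label{prop:exit}
Let $q \in Y_k$ be an end of a link of $Y$ that is mixed or is not contained in $Y_k$.
Then $q$ lies in a wall of $\T_k$, or a mixed link contained in $Y_k$ joins $q$ to a point in a wall of $\T_k$.
\end{proposition}
\begin{proof}
Let the link be $\{q,q'\}$ with $q'=q+e_l$.
The case $q'=q-e_l$ is symmetric.
If $q'$ lies in a lower half-space $\Lambda$ not of class $k$, then $q$ lies in the wall $\Lambda-e_j$ by \eqref{eq:slide}.
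Otherwise, all lower half-spaces containing $q'$ have class $k$.
Then $q' \in Y_k$, so the link is mixed by assumption.
It follows that $q$ lies in an upper half-space $\Lambda$ not of class $k$.
By \eqref{eq:slide}, $q'$ lies in the wall $\Lambda+e_j$.
\end{proof}

In particular, if a point $q \in Y \setminus F$ has a link, then all its links lie in the same $Y_k$, and this $k$ is unique.
We denote it by $k(q)$.

We prove (ii).
A solution of $\T$ agrees with $\lambda_0$ on $F$, so it restricts to a solution of each $\T_k$.
Conversely, let $\lambda_k$ solve $\T_k$ for each $k$.
Then $\lambda_k=\lambda_0$ at the points of $Y_k$ in walls of $\T_k$.
Both functions satisfy \eqref{eq:link} on the mixed links in $Y_k$, so Proposition~\ref{prop:exit} gives $\lambda_k=\lambda_0$ on all of $Y_k \cap F$.
Define $\lambda := \lambda_0$ on $F$.
For $q \in Y \setminus F$, define $\lambda(q) := \lambda_{k(q)}(q)$ if $q$ has a link, and $\lambda(q) := 0$ otherwise.
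On a mixed link, $\lambda$ agrees with $\lambda_0$.
On any other link, it agrees with $\lambda_k$ for the set $Y_k$ containing that link.
Hence $\lambda$ solves $\T$.

We prove (iii).
Let $C$ be a tunnel of $\T$ with at least two points.
It is finite and meets no wall, so it avoids $F$.
Thus $k(q)$ has a constant value $k$ on $C$, and $C$ is a tunnel of $\T_k$ for this $k$ only.
Conversely, let $C$ be a tunnel of $\T_k$.
By Proposition~\ref{prop:exit}, every link of $Y$ with an end in $C$ is contained in $Y_k$.
Hence $C$ is a tunnel of $\T$.
\end{proof}

\subsection{Shearing Lemma}
In this subsection, we shrink the normals of a problem whose active half-spaces all have the same class.
We then prove Theorem~\ref{thm:three}.
By permuting coordinates, we may take this class to be $3$.

For $q \in \Z^3$, write $\bar q := (q_1,q_2)$.
A \emph{fiber} of $Y$ is a nonempty intersection of $Y$ with a line parallel to $e_3$.
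Every fiber is a finite interval.
We define a function $\omega$ on squares as follows.
It has the value $1$ if the projection of the square to the first two coordinates is an edge of the planar path $\bar s \to (t_1,s_2) \to \bar t$, and the value $0$ otherwise.
The next proposition allows us to replace $y$ with $\omega$.

\begin{proposition}\label{prop:gauge}
For every tunnel problem, we can compute a polyhedral function $\mu$ of length $O(1)$ that has finite support on $Y$ and satisfies
\[
y\sq{q,q'} + \mu(q)+\mu(q') = \omega\sq{q,q'} \quad \text{for every link $\{q,q'\}$.}
\]
\end{proposition}
\begin{proof}
If $s=t$, take $\mu:=0$.
Otherwise, start with $\mu := y^{e_3,e_3}$.
The equation holds when $q'=q+e_3$.
Let $q'=q+e_l$ with $l \in \{1,2\}$.
For $r \in \Z$, let $\varepsilon_r$ be the top edge of the square $\sq{q+re_3,q'+re_3}$.
Its ends are $q'+(r+1)e_3$ and $q+\one+re_3$.
Summing $(\partial y)(\varepsilon_r)$ over $r \ge 0$, we obtain
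\[
y\sq{q,q'}+\mu(q)+\mu(q') = \sum_{r \ge 0} (z^+ + z^-)(\varepsilon_r).
\]
Every vertex $p$ of $z^+$ satisfies $p \ge s$ or $p \ge t$, so $p \notin L$.
Since $q' \in L$, we have $z^+(\varepsilon_r)=0$ for $r<0$.
Similarly, every vertex $p$ of $z^-$ satisfies $p-\one \notin U$.
Since $q \in U$, we have $z^-(\varepsilon_r)=0$ for $r \ge 0$.
The right-hand side is therefore $\sum_{r \in \Z} z^+(\varepsilon_r)$.
This is $1$ exactly when $\sq{q,q'}$ projects to an edge of the projection of $z^+$.

The projection of $z^+$ is either the path defining $\omega$ or the path $\bar s \to (s_1,t_2) \to \bar t$.
In the second case, we add to $\mu$ the indicator function of the cubes that project into the rectangle between these two paths.
In both cases, $\mu$ vanishes on all but finitely many fibers.
\end{proof}

By passing from $\lambda$ to $\lambda+\mu$, we obtain the \emph{planar form} of a tunnel problem.
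It asks for a finitely supported function on the set of fibers, subject to two conditions.
The values on two fibers joined by a link $\{q,q'\}$ differ by $\omega\sq{q,q'}$.
The fiber of a point $q \in W \cap Y$ has the value $(g_W+\mu)(q)$.

\begin{lemma}[Shearing Lemma]\label{lem:shear}
Let $\T$ be a tunnel problem with $L,U \ne \emptyset$ whose active half-spaces all have class $3$.
Let $N \ge 1$ be the largest integer such that $N\alpha_3 < \min(\alpha_1,\alpha_2)$ for all their normals $\alpha$.
In polynomial time, we can either report that $\T$ is unsolvable, or construct a tunnel problem $\T'$ and a number $\nu$ with the following properties.
\begin{enumerate}[(i)]
\item Each normal $\alpha$ is replaced with $(\alpha_1-N\alpha_3,\alpha_2-N\alpha_3,\alpha_3)$.
The number of walls is unchanged, and the length of each wall function grows by $O(1)$.
\item The problem $\T$ is solvable if and only if $\T'$ is solvable.
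\item We have $\tau^*(\T) = \tau(\T')+\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be given by Proposition~\ref{prop:gauge}.
We first test that each $g_W$ has finite support on $W \cap Y$.
We also test that
\begin{equation}\label{eq:fibertest}
(g_{W_1}+\mu)(q) = (g_{W_2}+\mu)(q+re_3)
\end{equation}
for all walls $W_1,W_2$, possibly equal, and all $(q,r) \in \Z^4$ with $q \in W_1 \cap Y$ and $q+re_3 \in W_2 \cap Y$.
Both tests are possible by Lemma~\ref{lem:count}.
If one fails, then $\T$ is unsolvable.
Suppose that both succeed.

\smallskip\noindent\textbf{The active half-spaces.}
Put $v_l := e_l-Ne_3$ for $l \in \{1,2\}$.
Let $T$ be the unimodular matrix with columns $v_1,v_2,e_3$; it preserves the first two coordinates.
We replace a lower half-space $\Lambda$ with $T^{-1}(\Lambda-Ne_3)$, and an upper half-space $\Lambda$ with $T^{-1}\Lambda$.
The new normals are those in (i), and they are positive.
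Let $L',U',Y'$ be the new sets.
Then
\[
TY' = \{q : q \in U,\ q+Ne_3 \in L\}.
\]
Call a fiber of $Y$ \emph{long} if it has more than $N$ points, and \emph{short} otherwise.
The set $TY'$ consists of the long fibers with their top $N$ points removed.

Let $q=T\xi$ and $l \in \{1,2\}$.
By \eqref{eq:islink}, the pair $\{\xi,\xi+e_l\}$ is a link of $Y'$ if and only if $q \in U$ and $q+v_l+Ne_3 = q+e_l \in L$.
This says exactly that $\{q,q+e_l\}$ is a link of $Y$.
Hence each short fiber is a component of $Y$, and two long fibers are joined in $Y$ if and only if the corresponding fibers are joined in $Y'$.

\smallskip\noindent\textbf{The points $s'$ and $t'$.}
If $\bar s=\bar t$, then $\omega=0$, and we put $s':=t':=0$.
Suppose that $\bar s \ne \bar t$.
Let $p$ be the highest point of $L$ with $\bar p=\bar s$, and put
\[
s' := T^{-1}\bigl(p+(1-N)e_3\bigr), \qquad p^* := T(s'-\one) = p-e_1-e_2+Ne_3 .
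\]
We have $s' \notin L'$, because $p+e_3 \notin L$.
If $p^* \notin U$, then also $s'-\one \notin U'$, as Definition~\ref{def:tunnel} requires.

Suppose that $p^* \in U$.
Since $\alpha \cdot v_l>0$ for all normals $\alpha$, we have
\[
p-e_2 = p^*+v_1 \in U, \quad p-e_1 = p^*+v_2 \in U, \quad
p^*+e_1 = p-v_2 \in L, \quad p^*+e_2 = p-v_1 \in L .
\]
By \eqref{eq:islink}, the pairs $\{p-e_l,p\}$ and $\{p^*,p^*+e_l\}$ for $l \in \{1,2\}$ are links.
They join four fibers in a cycle, and their squares project to the four grid edges at $\bar s$.
Exactly one of these edges lies on the path defining $\omega$.
Hence the planar form has no solution, and we report that $\T$ is unsolvable.

We treat $t$ in the same way.
If no report is made, we choose a box surface $y'$ for $s',t'$ as in Definition~\ref{def:tunnel}.
The function $\omega$ of the new problem is the same as that of $\T$.
Let $\mu'$ be its function from Proposition~\ref{prop:gauge}, which does not depend on the walls.

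\smallskip\noindent\textbf{The walls.}
For a wall $W$, one of the sets $W$ and $W-Ne_3$ contains the other.
Let the larger one be $W-\kappa e_3$, where $\kappa \in \{0,N\}$.
We replace $W$ with
\[
W' := T^{-1}(W-\kappa e_3), \qquad g_{W'}(\xi) := (g_W+\mu)(T\xi+\kappa e_3)+\mu'(\xi).
\]
If $\xi \in W' \cap Y'$, then $T\xi+\kappa e_3 \in W \cap Y$.
Conversely, if $W$ meets a long fiber, then it contains the bottom or the top point of this fiber, and so $W'$ meets the corresponding fiber of $Y'$.
Thus $W$ and $W'$ constrain the same long fibers.
By \eqref{eq:fibertest}, they prescribe the same values in the planar forms.

\smallskip
We conclude that the planar form of $\T'$ is the planar form of $\T$ restricted to the long fibers.
To extend a solution, give a short fiber its prescribed value if it meets a wall, and the value $0$ otherwise.
By the two tests, this is consistent and has finite support.
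This proves (ii).

Property (iii) holds if $\nu$ is the number of short fibers that have at least two points and meet no wall.
Such a fiber corresponds to a pair $(q,r)$ with $1 \le r<N$ such that
\[
q \in U, \quad q-e_3 \notin U, \quad q+re_3 \in L, \quad q+(r+1)e_3 \notin L,
\]
and neither $q$ nor $q+re_3$ lies in a wall.
We count these pairs by Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We process a tunnel problem $\T$ as follows.
We count its one-point tunnels by Lemma~\ref{lem:count}, and we apply Lemma~\ref{lem:split}.
If $\T_k$ has no lower or no upper half-space, then it is solvable and has no tunnel.
Otherwise we permute coordinates, apply Lemma~\ref{lem:shear} to $\T_k$, and process the resulting problem recursively.
Provided that the recursion ends, $\T$ is solvable if and only if no step reports unsolvability.
In that case $\tau(\T)$ is the sum of all counts of one-point tunnels and all numbers $\nu$.

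We bound the size of the recursion.
Let $K \ge 2$ bound the absolute values of the entries of $A$.
An active half-space remains active in at most one of the problems $\T_k$, and the entries of its normal never increase.
In Lemma~\ref{lem:shear}, the maximality of $N$ gives a normal $\alpha$ and an index $l \in \{1,2\}$ with $\alpha_l \le (N+1)\alpha_3$.
Then $\alpha_l-N\alpha_3 \le \alpha_l/2$.
Thus each shear at least halves the product $\alpha_1\alpha_2\alpha_3$ for some active half-space.
These products are integers between $1$ and $K^3$.
Hence the whole recursion contains at most $3m\log_2 K$ shears.

Each problem has at most $m$ active half-spaces and walls in total.
In one round, the length of a wall function grows by $O(1)$.
Since $N \le K$, the largest number in the description grows by a factor of $K^{O(1)}$.
All problems therefore have polynomial size, and the procedure takes polynomial time.

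For (ii), we apply Lemma~\ref{lem:four} to the given $s,t$ and process the four problems.
Lemma~\ref{lem:duality}(i) gives the answer.
For (i), we do the same with $s=t=0$ and obtain $\dim H_1(X)$.
We compute $\chi(X)$ by counting the cells of each shape with Lemma~\ref{lem:count}.
Proposition~\ref{prop:acyclic}(ii) then gives the number of components.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
The notation of this section is independent of that of the previous one.
We fix a PSPACE-complete language, and ``bounded'' means bounded by a constant that does not depend on the input word.
We first draw a computation as a subgraph of the grid $D^3$, and then realize this subgraph by two inequalities.

A \emph{progression} is a set
\[
\Bigl\{P_0+\sum_{j=1}^k y_jP_j : y_j \in \{0,1,\dots,\ell_j\}\Bigr\}
\quad \text{with } P_0,\dots,P_k \in \Z^2 \text{ and } \ell_j \le d .
\]
A subset of $\Z^2$ is \emph{simple} if it is given as a union of a bounded number of progressions with bounded $k$.

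\subsection{Gate graphs}

\begin{lemma}\label{lem:machine}
From an input word, we can compute in polynomial time an integer $N \ge 2$, elements $s,t$ of $V := \{0,\dots,N-1\}$, and a set $B \subseteq V \times V$ that is simple for $d := 3N-1$, with the following properties.
Regard $B$ as a bipartite graph between two copies of $V$.
If the word is in the language, then this graph is connected.
Otherwise, the vertices $s$ and $t$ of the second copy lie in different components.
\end{lemma}
\begin{proof}
A Turing machine that uses polynomial space can be simulated by a deterministic machine with a fixed number of counters whose values have polynomially many bits~\cite{FMR68}.
The initial counter values encode the input.
Each instruction increments a counter, or tests a counter for zero and decrements it if it is positive.
Take such a machine, with $k$ counters, for our language.
Choose an integer $K \ge 3$ with polynomially many bits such that the number of states, the counter values, and the running time are all less than $K-1$.

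As in~\cite{GKMP09}, we add a clock and restart unsuccessful computations.
Read the base-$K$ digits of $u<K^{k+2}$ as a state, $k$ counters, and a clock.
Let $s$ be the initial configuration with clock $0$, and put $t := K^{k+2}$ and $N := t+1$.
Define $\varphi \colon V \to V$ by the first rule that applies.
\begin{itemize}
\item If $u=t$ or the state is accepting, then $\varphi(u) := t$.
\item If the state is rejecting or invalid, or another digit equals $K-1$, then $\varphi(u) := s$.
\item Otherwise, $\varphi(u)$ is the next configuration, with the clock increased by $1$.
\end{itemize}
Let $B$ consist of the pairs $(u,u)$ and $(u,\varphi(u))$ for $u \in V$.

Every orbit of $\varphi$ reaches $s$ or $t$, and the orbit of $s$ reaches $t$ exactly when the word is accepted.
Moreover, $u$ reaches $t$ if and only if $\varphi(u)$ does.
This proves the claims about components.

Fix the state digit, or restrict it to the interval of invalid values.
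Restrict each other digit to one of $\{0\}$, $\{1,\dots,K-2\}$, and $\{K-1\}$.
On each of these boundedly many sets, either $\varphi(u)$ or $\varphi(u)-u$ is constant.
Hence $B$ is simple.
\end{proof}

Put $M := 2d+2$ and $(\epsilon_1,\epsilon_2,\epsilon_3) := (0,2,M)$.
We write $|x|$ for the sum of the coordinates of a nonnegative vector $x$.
For $x \in D^3$, let $E(x) := 2x_2+Mx_3$.

\begin{definition}[Gate graph]
A point $(r,\theta) \in \Z^2$, called a \emph{gate}, \emph{opens} the edge $\{x,x+e_j\}$ of $D^3$ if $r=|x|$ and $E(x) \le \theta \le E(x)+\epsilon_j$.
For $\Sigma \subseteq \Z^2$, let $\Gamma(\Sigma)$ be the graph on $D^3$ whose edges are those opened by the gates in $\Sigma$.
\end{definition}

\begin{lemma}\label{lem:gates}
For $B$ and $d$ as in Lemma~\ref{lem:machine}, we can compute a simple set $\Sigma$ such that the components of $\Gamma(\Sigma)$ correspond bijectively to those of $B$.
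The component of $(v,0,0)$ corresponds to that of the vertex $v$ in the second copy of $V$.
\end{lemma}
\begin{proof}
Call $h(x) := x_1+x_2$ the \emph{height} of $x$.
For $-1 \le p \le 2d$, let $[h,p,c]$ denote the gate $(h+c,\,p+Mc)$.
It opens the edge $\{x,x+e_j\}$ exactly in the following cases.
\[
\begin{array}{llll}
j=1: & x_3=c, & h(x)=h, & p=2x_2; \\
j=2: & x_3=c, & h(x)=h, & 2x_2 \le p \le 2x_2+2; \\
j=3: & x_3=c, & h(x)=h, & 2x_2 \le p; \\
j=3: & x_3=c-1, & h(x)=h+1, & p \le 2x_2 .
\end{array}
\]
Put $J := N-1$.
Let $\Sigma$ consist of the following gates.
\begin{enumerate}[(a)]
\item $[h,2p-1,c]$ for $0 \le h<J$ and $p,c \in D$.
\item $[h,2p,3u+1]$ for $J<h \le 2d$, $p \in D$, and $u \in V$.
\item $[J,-1,3u+1]$ for $u \in V$.
\item $[J,2(J-v)+1,3u+1]$ for $(u,v) \in B$.
\end{enumerate}
After splitting the range of $h$ in (b) into two intervals, we see that $\Sigma$ is simple.

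The gates (a) open exactly the edges in directions $e_2$ and $e_3$ whose ends have height at most $J$.
They connect each of the sets $\{x : h(x) \le J,\ x_1=v\}$ with $v \in V$.

The gates (b) and (c) open exactly the edges whose ends have height greater than $J$ and that have an end with $x_3 \equiv 1 \pmod 3$.
They connect each of the sets $\{x : h(x)>J,\ \lfloor x_3/3 \rfloor=u\}$ with $u \in V$.

These $2N$ sets partition $D^3$, and the gates (a)--(c) open no edge between two of them.
A gate (d) opens exactly one further edge, from $(v,J-v,3u+1)$ to $(v,J-v+1,3u+1)$.
This edge joins the set of the first kind for $v$ to the set of the second kind for $u$.
Contracting the $2N$ sets therefore gives the graph $B$.
\end{proof}

\subsection{Two rows}

\begin{lemma}\label{lem:tworows}
Given $d$ and a simple set $\Sigma$, we can compute in polynomial time an ILS $I$ with two rows and a bounded number of columns, with the following property.
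The projection to the first three coordinates maps $R(I)$ onto $D^3$, and it induces a bijection between the components of $G(I)$ and those of $\Gamma(\Sigma)$.
\end{lemma}
\begin{proof}
Let the $i$th progression of $\Sigma$ have the data $P_{ij}$ and $\ell_{ij}$.
Introduce variables $y_{i0},y_{ij},\bar y_{ij} \in D$ for $j \ge 1$, and let $y$ be the vector of all of them.
Consider the equations
\begin{equation}\label{eq:select}
\sum_i y_{i0}=1, \qquad y_{ij}+\bar y_{ij} = \ell_{ij}\,y_{i0} \quad (j \ge 1).
\end{equation}
On their solutions, the linear map $(r(y),\theta(y)) := \sum_i \sum_{j \ge 0} y_{ij}P_{ij}$ has the image $\Sigma$.
We use further variables $x \in D^3$ and $z \in D^6$.
Put $f_1 := 6d-1-|z|-2r(y)$, and write \eqref{eq:select} as $f_2=\dots=f_p=0$.

Choose an integer $Q$ that exceeds $|\theta(y)|+\sum_i |f_i|+E(x)+M$ for all values of the variables, and define
\[
\psi(z,y) := \theta(y)+\sum_{i=1}^p Q^i f_i .
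\]
If some $f_i$ is nonzero, then considering the largest such $i$ gives $|\psi|>E(x)+M$.
Choose an integer $w$ that exceeds $M+|\psi-E(x)|$ for all values of the variables, and also exceeds the absolute values of the coefficients of $\psi$.
Both $Q$ and $w$ can be chosen with polynomially many bits.
The ILS $I$ is
\[
0 \le S(x,z,y) \le 2w, \qquad \text{where } S := w\,(2|x|+|z|-6d+1)+\psi(z,y)-E(x).
\]

Fix $x \in D^3$.
Any $(z,y)$ with $|z|=6d-2|x|$ gives a solution.
We claim that the solutions with this $x$ are connected.
The coefficients of $z$ in $S$ equal $w-Q$, so all coefficients of $z$ and $y$ have absolute value at most $w$.
Consider the unit steps from one solution toward another.
If some step raises $S$ and some step lowers it, take the former when $S \le w$ and the latter otherwise.
If not, then any step keeps $S$ between its current and its final value.
In both cases we reach a solution closer to the target, which proves the claim.

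The coefficient of $x_j$ in $S$ is $2w-\epsilon_j$.
Hence $(x,z,y)$ and $(x+e_j,z,y)$ both satisfy the two inequalities if and only if $0 \le S(x,z,y) \le \epsilon_j$.
By the choice of $w$, this is equivalent to
\[
2|x|+|z|=6d-1 \quad \text{and} \quad E(x) \le \psi(z,y) \le E(x)+\epsilon_j .
\]
By the choice of $Q$, these conditions force all $f_i$ to vanish.
Then $r(y)=|x|$ and $\psi=\theta(y)$, so a gate in $\Sigma$ opens $\{x,x+e_j\}$.
Conversely, if a gate in $\Sigma$ opens this edge, choose $y$ representing the gate.
Since $|x| \le 3d-1$, we can choose $z$ with $|z|=6d-1-2|x|$, and the conditions hold.
Thus contracting the solutions with the same $x$ turns the unit-step edges of $G(I)$ into the edges of $\Gamma(\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Both problems are in PSPACE, since reachability in $G(I)$ can be tested in polynomial space by Savitch's theorem.
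For hardness, apply Lemmas~\ref{lem:machine}, \ref{lem:gates}, and~\ref{lem:tworows}, and add zero columns to reach a fixed number $n_0$.
Take solutions that project to $(s,0,0)$ and $(t,0,0)$; the last proof shows how to find them.
If the input word is in the language, then $G(I)$ is connected.
Otherwise, these two solutions lie in different components.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
On integer points, the negation of $\alpha \cdot q \le \beta$ is $\alpha \cdot q \ge \beta+1$.
Thus each assignment of truth values to the $k$ given inequalities defines a polyhedron.
The nonempty ones lie in distinct cells of the arrangement of the hyperplanes $\alpha \cdot q=\beta+1/2$, so there are $O(k^p)$ of them.
We list them by adding one inequality at a time and discarding empty polyhedra by linear programming.
The set $Z$ consists of the integer points of some of them, and we can decide which.
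An unbounded rational polyhedron has either no integer point or infinitely many, and Lenstra's algorithm distinguishes these cases.
For the bounded ones, we use Barvinok's algorithm.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:elim}}
\begin{proof}
We use the standard elimination argument (cf.~\cite{KM16,KS21,SK24}).
Suppose that every row with $a_{ij}>0$ has no other nonzero entry; the other case is symmetric.
Let $\xi$ be the least value of $x_j$ in $D$ that satisfies these rows.
If there is none, then $R(I)$ is empty.
Otherwise, replacing $x_j$ with $\xi$ maps each solution to an equal or adjacent solution, and it maps adjacent solutions to equal or adjacent solutions.
It therefore induces a bijection between the components of $G(I)$ and those of the ILS obtained by substituting $x_j=\xi$.
An eliminable column stays eliminable when other columns are deleted, so we may repeat this step greedily.
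At most three columns remain, and Theorem~\ref{thm:three} applies.
\end{proof}

\end{document}
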